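# Random-Path Sliced Wasserstein Flows Generate Poisson Superpositions of Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random-path projecting directions accelerate sliced Wasserstein gradient flows by slicing along the difference between a source point and a target point. We ask what the resulting flow generates. We answer this for a Gaussian source and a symmetric mixture of $2n$ Gaussians, when the dimension, the sample size and the number of projections tend to infinity. For large $n$, each particle is displaced by the *sum* of a Poisson(1) number of modes. A fraction $1/\mathrm e$ of the particles reaches a mode, a fraction $1/\mathrm e$ stays at the source, and the rest reach superpositions that are absent from the target. We find the trajectory explicitly. The flow reaches this state in $O(\log n)$ steps and remains there for polynomially many steps in $n$. The training loss falls to a vanishing fraction of its initial value, while the squared Wasserstein error on the span of the modes settles at $2/\mathrm e$.

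## 1. Introduction

The sliced Wasserstein (SW) distance (Bonneel et al., 2015) compares two probability measures through their one-dimensional projections, where optimal transport amounts to sorting. This makes it an inexpensive loss for moving particles toward a data set. In high dimension, however, a uniformly drawn direction carries little information, and several works choose the directions from the data instead.

Nguyen et al. (2024) proposed a simple choice. They draw one point from each measure and project along a perturbation of the difference, which they call a random path. The resulting discrepancy is the random-path projection sliced Wasserstein (RPSW) distance. They prove that it vanishes only on equal measures. Their experiments show that its flow reduces the Wasserstein distance much faster than the SW flow in the early iterations.

These results do not say where the particles go. Existing convergence theory for sliced flows concerns uniform directions and, for explicit rates, Gaussian targets (Cozzi & Santambrogio, 2025; Thurin et al., 2026). A random-path flow has an additional feedback, since the particles determine the directions that move them.

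We show that this flow has a systematic bias on a standard multimodal target. Sorting along a path toward a mode lets that mode recruit the correct proportion of particles. Orthogonal modes recruit almost independently, so some particles are recruited several times and others not at all. Later paths involve only a few modes each, so they hardly detect the conflict.

**Contribution.** There are three results.

1. We reduce the particle algorithm, including its sampled directions, to a recursion in $\mathbb R^n$. The number of projections may grow arbitrarily slowly with the ambient dimension.

2. We solve this recursion up to an error polynomially small in $n$, over polynomially many steps. The solution is an explicit multiple of a Poisson superposition of modes. To our knowledge, this is the first analysis of the trajectory of a random-path flow.

3. We compute the training loss and the Wasserstein error along the trajectory. Random paths make progress with a number of projections for which uniform directions cannot, but they leave an error that uniform directions detect.

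**Organization.** Section 2 describes the algorithm and the model. Section 3 states the limit theorems, and Section 4 gives their consequences. Section 5 discusses their scope. Proofs and related works are in the Appendices.

**Notations.** The Euclidean norm is $|\cdot|$ and the standard basis is $(\mathbf e_j)$. We identify $\mathbb R^n$ with the first $n$ coordinates of $\mathbb R^d$ and write $\Pi$ for the projection onto it. The law of $\theta\cdot X$ for $X\sim\mu$ is $\theta\sharp\mu$. For random variables, $W_2$ denotes the Wasserstein distance between their laws.

## 2. Preliminaries

**Random-path projection sliced Wasserstein.** Draw $X\sim\mu$ and $Y\sim\nu$ independently. Let $u=(Y-X)/|Y-X|$, or any unit vector if $X=Y$. A random-path direction is
$$
\theta=Au+\sqrt{1-A^2}\,\omega,
$$
where $\omega$ is uniform on the unit sphere of $u^\perp$ and $A\in[-1,1]$ is independent of everything else. Then
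$$
\mathrm{RPSW}_2^2(\mu,\nu)=\mathbb E_\theta W_2^2(\theta\sharp\mu,\theta\sharp\nu).
$$
The sign of the path is immaterial. A uniform $\theta$ gives $\mathrm{SW}_2^2$.

We assume that $A\to a\in(0,1]$ in probability as $d\to\infty$. This covers unperturbed paths. It also covers both perturbations of Nguyen et al. (2024) when their concentration parameter satisfies $\kappa/d\to r>0$. Laplace's method gives $a=r/(1+r)$ for the Power Spherical law and $a=r(1-a^2)$ for the von Mises–Fisher law. Their MNIST experiment starts from $\kappa=1000$ with $d=784$.

**Source and target.** Fix $\tau>0$ and $n\ge2$. Let $\xi$ be uniform on the $2n$ *modes* $\pm\mathbf e_1,\dots,\pm\mathbf e_n$. For $1\le i\le N$, set
$$
x_i^0=\frac{\tau}{\sqrt d}\,g_i,\qquad y_i=\xi_i+\frac{\tau}{\sqrt d}\,\tilde g_i .
$$
Here $g_i,\tilde g_i\sim\mathcal N(0,I_d)$ and $\xi_i\sim\xi$ are all independent. The source already has the noise level of the target, so each particle only needs to be moved by one mode. Let $\mu_k$ and $\nu$ be the empirical measures of $(x_i^k)$ and $(y_i)$.

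**Random-path flow.** Fix $\eta\in(0,1]$. At step $k$, draw $L$ independent random-path directions $\theta_1,\dots,\theta_L$ between $\mu_k$ and $\nu$. Let $t_\theta(i)$ be the projected target point that has the same rank as $\theta\cdot x_i^k$, with ties broken at random. The update is
$$
x_i^{k+1}=x_i^k+\frac{\eta n}{L}\sum_{l=1}^L\big(t_{\theta_l}(i)-\theta_l\cdot x_i^k\big)\theta_l. \tag{1}
$$
This is the Euler scheme for the squared loss with the *simplified gradient estimator* recommended by Nguyen et al. (2024), which does not differentiate the directions. The factor $n$ is the natural scale of the step, because a given mode enters a fraction of order $1/n$ of the paths.

Throughout, **$\lim$ means that $d,N,L\to\infty$ at arbitrary relative speeds, with $n$ and $k$ fixed**. Constants $C$ depend only on $(\tau,a,\eta)$.

## 3. Random-Path Flows on Gaussian Mixtures

We first take the high-dimensional limit for each $n$, and then describe this limit for large $n$.

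### 3.1. The Limiting Recursion

Let $\Gamma\sim\mathcal N(0,1)$, and define $q$ by $\mathbb P(|\Gamma|>q)=1/n$. Put
$$
\chi(t)=\operatorname{sign}(t)\mathbf 1_{|t|>q},\qquad
\psi(u)=\frac{a\,u}{\sqrt{2\tau^2+|u|^2}},\qquad
b=\frac a{\sqrt{2\tau^2+1}},
$$
$$
h(t)=\mathbb E\,\chi\big(bt+\sqrt{1-b^2}\,\Gamma\big).
$$
Note that $0<b<1$, and that $h$ is odd with $h'>0$.

Let $G\sim\mathcal N(0,I_n)$ be independent of $\xi$, and let $(\xi',G')$ be an independent copy of $(\xi,G)$. We write $\mathbb E$ and $\mathbb E'$ for expectation over the unprimed and primed variables. For a vector $X=X(G)$, we write $X'=X(G')$.

**Definition 1 (Limiting recursion).** Set $Z_0=0$ and $Z_1=\eta b^2(h(G_j))_{j\le n}$. For $k\ge1$, let $\vartheta_k=\psi(\xi'-Z_k')$. With $\vartheta_k$ held fixed, let $T_k$ be the nondecreasing function of $\vartheta_k\cdot Z_k$ that has the law of $\vartheta_k\cdot\xi$. Set
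$$
Z_{k+1}=Z_k+\eta n\,\mathbb E'\big[\vartheta_k(T_k-\vartheta_k\cdot Z_k)\big]. \tag{2}
$$

Lemma 1 in the Appendix shows that $Z_k$ has a density for $k\ge1$, so $T_k$ is well defined.

**Proposition 1.** *Let $Z_k^{(i)}=Z_k(\Pi g_i)$. For all $n\ge2$ and $k\ge0$,*
$$
\lim\ \mathbb E\,\frac1N\sum_{i=1}^N\big|x_i^k-x_i^0-Z_k^{(i)}\big|^2=0 .
$$
*Moreover, $\lim\mathbb E\,\mathrm{RPSW}_2^2(\mu_k,\nu)$ equals $b^2/n$ for $k=0$ and $\mathbb E\mathbb E'(T_k-\vartheta_k\cdot Z_k)^2$ for $k\ge1$.*

Appendix A.1 contains the proof.

### 3.2. Poisson Superpositions

**Definition 2 (Superposition and amplitude).** The *superposition* attached to $G$ is
$$
B=\sum_{j=1}^n\chi(G_j)\,\mathbf e_j ,
$$
and $B^{(i)}=B(\Pi g_i)$. For $M\sim\mathrm{Poisson}(1)$, let
$$
c(\alpha)=a^2\,\mathbb E\,\frac{1+\alpha^2M}{2\tau^2+1+\alpha^2M}.
$$
The *amplitudes* are $\alpha_0=\alpha_1=0$ and
$$
\alpha_{k+1}=\alpha_k+\eta\,c(\alpha_k)(1-\alpha_k),\qquad k\ge1.
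$$

Since $b^2=c(0)\le c(\alpha)<1$, the amplitudes increase to $1$, with $1-\alpha_k\le(1-\eta b^2)^{k-1}$. The vector $B$ is a sum of $|B|^2\sim\mathrm{Binomial}(n,1/n)$ orthogonal modes. This law is within total variation distance $1/n$ of $\mathrm{Poisson}(1)$ (Le Cam, 1960).

Thus $B$ and $\xi$ have very different laws. Sparse directions nevertheless barely distinguish them.

**Proposition 2.** *If $v\in\mathbb R^n$ has at most $r$ nonzero coordinates, then*
$$
W_2^2(v\cdot B,v\cdot\xi)\le 4r|v|^2/n^2 .
$$

Both projections have variance $|v|^2/n$, so the relative discrepancy is $O(r/n)$. The proof is in Appendix A.2. Our main theorem says that the flow finds this nearly invisible state and stays there.

**Theorem 1.** *There are $\gamma,C,n_0>0$, depending only on $(\tau,a,\eta)$, such that for all $n\ge n_0$ and $0\le k\le n^\gamma$,*
$$
\lim\ \mathbb E\,\frac1N\sum_{i=1}^N\big|x_i^k-x_i^0-\alpha_kB^{(i)}\big|^2\le Cn^{-\gamma}, \tag{3}
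$$
$$
\Big|\lim\ n\,\mathbb E\,\mathrm{RPSW}_2^2(\mu_k,\nu)-c(\alpha_k)(1-\alpha_k)^2\Big|\le Cn^{-\gamma}. \tag{4}
$$

The proof is in Appendix A.3.

**Remark 1.** The theorem describes individual particles. The destination of a particle can be read from its initial position: it receives the mode $\pm\mathbf e_j$ when its $j$-th coordinate lies in the corresponding tail of mass $1/(2n)$.

**Remark 2.** A Gronwall argument controls only $O(\log n)$ steps, which even an unstable equilibrium could survive. The polynomial horizon needs a stability argument, and the loss need not decrease along (1) because the directions move with the particles. We split the error into a part carried by few particles and a remainder. The remainder contracts because $c(1)>c(0)$. We then show that the loss with frozen directions is almost nonincreasing.

## 4. Consequences

**Generated samples.** Say that a particle has *type $m$* if $\Pi x_i^k$ is within $1/3$ of a sum of $m$ mutually orthogonal modes. In the limit, the fraction of target points of type 1 tends to one.

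**Corollary 1.** *Let $n\ge n_0$ and $k\le n^\gamma$.*

*(i) If $k\ge C\log n$, the fraction of particles of type $m$ converges in probability to $\mathrm e^{-1}/m!+O(n^{-\gamma})$.*

*(ii) In probability,*
$$
\lim W_2^2(\Pi\sharp\mu_k,\Pi\sharp\nu)=1-2(1-\mathrm e^{-1})\alpha_k+\alpha_k^2+O(n^{-\gamma/2}).
$$

About 37% of the particles therefore reach a mode, 37% stay behind, and 26% reach sums of two or more modes. These proportions do not depend on $\tau$, $a$ or $\eta$.

The leading term in (ii) has its minimum, about $0.600$, at $\alpha=1-1/\mathrm e$. Beyond that amplitude it *increases* toward $2/\mathrm e\approx0.736$, while the leading term of the training loss decays geometrically. Since $\Pi$ is a contraction, (ii) also bounds $W_2^2(\mu_k,\nu)$ from below.

**Comparison with uniform directions.**

**Proposition 3.** *(i) Run (1) with independent uniform directions and arbitrary step sizes. There is a random $\epsilon$ with $\mathbb E\epsilon^2\le nkL/d$ such that, for every $i$,*
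$$
|\Pi(x_i^k-x_i^0)|\le\epsilon\,|x_i^k-x_i^0|.
$$

*(ii) There is $c_*>0$, depending only on $\tau$, such that for large $n$ and $k\le n^\gamma$ the random-path flow satisfies*
$$
\lim\ \mathbb P\big(\mathrm{SW}_2(\mu_k,\nu)\ge c_*\,\mathrm{SW}_2(\mu_0,\nu)\big)=1 .
$$

Appendix A.4 proves both statements of this section. When $L=o(d)$, part (i) says that uniform slices move the particles almost orthogonally to every mode, whatever the learning rate. Random paths deliver a constant fraction of the particles to a mode with the same number of projections. By part (ii), uniform slices are still useful as a diagnostic, since they detect the error that the training loss misses.

## 5. Conclusion

On a high-dimensional Gaussian mixture, the random-path flow learns the frequency of each mode but not the fact that the modes exclude one another. Its output is a Poisson superposition, which persists long after the training loss has become small.

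The analysis uses the symmetry of the mixture, the simplified gradient, and a concentration parameter that is not annealed. It takes $d,N,L\to\infty$ before $n$ and gives no rate for that first limit. The exponent $\gamma$ is not optimized, and we do not prove that the plateau lasts forever. Nguyen et al. (2024) decrease the concentration during their experiments. Proposition 3(ii) supports this practice, and it remains open whether annealing removes the superpositions.

## References

- Aithal, S. K., Maini, P., Lipton, Z. C., and Kolter, J. Z. Understanding hallucinations in diffusion models through mode interpolation. *NeurIPS*, 2024.
- Amit, D. J., Gutfreund, H., and Sompolinsky, H. Spin-glass models of neural networks. *Physical Review A*, 32, 1985.
- Bonneel, N., Rabin, J., Peyré, G., and Pfister, H. Sliced and Radon Wasserstein barycenters of measures. *Journal of Mathematical Imaging and Vision*, 51, 2015.
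- Bonnotte, N. *Unidimensional and Evolution Methods for Optimal Transportation*. PhD thesis, Université Paris-Sud, 2013.
- Cozzi, G. and Santambrogio, F. Long-time asymptotics of the sliced-Wasserstein flow. 2025. arXiv:2405.06313.
- Diaconis, P. and Freedman, D. A dozen de Finetti-style results in search of a theory. *Annales de l'IHP Probabilités et Statistiques*, 23, 1987.
- Le Cam, L. An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics*, 10, 1960.
- Li, S. and Moosmüller, C. Measure transfer via stochastic slicing and matching. Preprint, 2023.
- Nguyen, K., Zhang, S., Le, T., and Ho, N. Sliced Wasserstein with random-path projecting directions. *ICML*, 2024.
- Thurin, G., Boyer, C., and Nadjahi, K. Convergence rates for distribution matching with sliced optimal transport. arXiv:2602.10691, 2026.
- Tran, H., Bai, Y., Shahbazi, A., Hershey, J. R., and Kolouri, S. Understanding learning with sliced-Wasserstein requires rethinking informative slices. arXiv:2411.10651, 2024.
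- Vauthier, C., Korba, A., and Mérigot, Q. Towards understanding gradient dynamics of the sliced-Wasserstein distance via critical point analysis. *ICML*, 2025.
- *Smooth and stable spurious critical points of the sliced-Wasserstein loss*. arXiv:2612.44910.

---

# Supplement

## A. Proofs

For random vectors, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the $L^2$ norm and inner product. In particular, $\|B\|=1$. For scalar functions of $(G,\xi',G')$, we use
$$
\langle R,\tilde R\rangle_*=n\,\mathbb E\mathbb E'[R\tilde R],\qquad \|R\|_*^2=\langle R,R\rangle_* .
$$
A vector-valued function is *equivariant* if it commutes with all signed permutations of the coordinates. We use repeatedly that two nondecreasing functions of the same random variable form an optimal coupling for $W_2$.

### A.1. Proof of Proposition 1

**Lemma 1.** *Let $\phi,\tilde\phi$ be square-integrable equivariant functions of $(\xi',G')$. For every vector $X=X(G)$ and scalar $R$,*
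$$
n\mathbb E'[\phi\tilde\phi^\top]=\langle\phi,\tilde\phi\rangle I_n,\qquad
\|\phi\cdot X\|_*=\|\phi\|\,\|X\|,\qquad
\|n\mathbb E'[\phi R]\|\le\|\phi\|\,\|R\|_* . \tag{5}
$$
*For $k\ge1$, the vector $Z_k$ is bounded, is equivariant, and has a density.*

*Proof.* The matrix $\mathbb E'[\phi\tilde\phi^\top]$ commutes with all signed permutations, so it is scalar. Taking the trace gives the first identity, which implies the second. For a unit vector $v$, Cauchy–Schwarz gives
$$
|v\cdot n\mathbb E'[\phi R]|^2\le\|\phi\|^2\,n\mathbb E'R^2.
$$
Maximizing over $v$ and applying $\mathbb E$ proves the inequality.

The last claim holds for $Z_1$. Assume it for $Z_k$, and put $c_k=\|\vartheta_k\|^2<1$. Write $T_k=f_{\vartheta_k}(\vartheta_k\cdot Z_k)$, with $f_{\vartheta_k}$ nondecreasing and bounded by $1$. By (5), $Z_{k+1}=\Psi(Z_k)$, where
$$
\Psi(z)=(1-\eta c_k)z+\eta n\mathbb E'\big[\vartheta_kf_{\vartheta_k}(\vartheta_k\cdot z)\big].
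$$
The laws of $Z_k$, $\xi$ and $\vartheta_k$ are invariant under signed permutations, so $\Psi$ is equivariant. It also satisfies
$$
(\Psi(z)-\Psi(\tilde z))\cdot(z-\tilde z)\ge(1-\eta c_k)|z-\tilde z|^2 .
$$
Its inverse is therefore Lipschitz on its range, and preimages of null sets are null. ∎

We prove the proposition by induction on $k$. In this subsection, $o(1)$ denotes convergence to zero in probability.

**Moments.** By Minkowski's inequality, the empirical $L^4$ norm of $(x_i^{k+1})$ is at most $1+n$ times that of $(x_i^k)$ plus $n$ times that of $(y_i)$. The particles are exchangeable, so $x_1^k$ and $t_\theta(1)$ have fourth moments bounded uniformly in $(d,N,L)$. It thus suffices to prove
$$
x_1^k=x_1^0+Z_k^{(1)}+o(1).
$$
This is trivial for $k=0$. Assume it for $k$.

**Directions.** Let $\theta$ be drawn from the path between $x_I^k$ and $y_J$. The indices are uniform and independent of the past, so
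$$
y_J-x_I^k=\xi_J-Z_k^{(I)}+\tau(\tilde g_J-g_I)/\sqrt d+o(1).
$$
Hence $\Pi\theta=\vartheta+o(1)$, where $\vartheta=\psi(\xi_J-Z_k^{(I)})$.

Up to $o(1)$, the vector $\theta^\perp=\theta-\Pi\theta$ is a bounded linear combination of $\tilde g_J/\sqrt d$, $g_I/\sqrt d$ and $\omega$. Index collisions have probability $O(1/N)$, independent normalized Gaussians are asymptotically orthogonal, and the conditional covariance of $\omega$ is at most $I_d/(d-1)$. Therefore
$$
\theta\cdot x_1^k=\vartheta\cdot Z_k^{(1)}+o(1),\qquad
\theta\cdot y_1=\vartheta\cdot\xi_1+o(1),\qquad
\theta_1^\perp\cdot\theta_2^\perp=o(1). \tag{6}
$$
By exchangeability, the first two errors also vanish in mean square over all source and target points.

**Matching.** With $\vartheta$ fixed, let $F$ be the distribution function of $\vartheta\cdot Z_k$ and $Q$ the quantile function of $\vartheta\cdot\xi$. Given $(I,J,\vartheta)$, the families $(Z_k^{(i)})_{i\ne I}$ and $(\xi_j)_{j\ne J}$ are i.i.d. Also, the law of $(\vartheta,Z_k^{(1)})$ given $I\neq1$ does not depend on $(d,N,L)$.

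If $k\ge1$, then $F$ is almost surely continuous. By (6) and the Glivenko–Cantelli theorem, the rank of particle 1 divided by $N$ equals $F(\vartheta\cdot Z_k^{(1)})+o(1)$. This variable is conditionally uniform, so it is almost surely a continuity point of $Q$. Applying (6) and Glivenko–Cantelli to the target gives
$$
t_\theta(1)=Q\big(F(\vartheta\cdot Z_k^{(1)})\big)+o(1). \tag{7}
$$

If $k=0$, then $\vartheta=b\xi_J$, and the variables $(\theta\cdot g_i)_{i\ne I}$ are conditionally i.i.d. standard normal. The same argument, with ranks computed from these variables, gives
$$
t_\theta(1)=b\,\chi(\theta\cdot g_1)+o(1). \tag{8}
$$

Put $r_l=t_{\theta_l}(1)-\theta_l\cdot x_1^k$. Since $\mathbb E\,\mathrm{RPSW}_2^2(\mu_k,\nu)=\mathbb Er_1^2$, equations (6)–(8) prove the statement about the loss.

**Averaging.** By (6) and the moment bounds,
$$
\mathbb E\Big|\frac1L\sum_lr_l\theta_l^\perp\Big|^2\le\frac{\mathbb Er_1^2}L+\mathbb E\big|r_1r_2\,\theta_1^\perp\cdot\theta_2^\perp\big|\longrightarrow0.
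$$
In the first $n$ coordinates, (6)–(8) allow us to replace $r_l\Pi\theta_l$ by its bounded leading term $\Lambda_l$. Condition on $g_1$ and on the event that $1,I_1,I_2$ are distinct and $J_1\ne J_2$. Then $\Lambda_1$ and $\Lambda_2$ are i.i.d. Hence $L^{-1}\sum_l\Lambda_l$ differs from their conditional mean by $O(1/L+1/N)$ in mean square.

For $k\ge1$, this mean is $\mathbb E'[\vartheta_k(T_k-\vartheta_k\cdot Z_k)]$ evaluated at $G=\Pi g_1$. This gives (2).

For $k=0$, we have $\Lambda_l=b^2\xi_{J_l}\chi(\theta_l\cdot g_1)$. When $I\ne1$, the direction $\theta$ is independent of $g_1$, and its law is invariant under rotations of the last $d-n$ coordinates. Moreover, $|\theta^\perp|^2\to1-b^2$ and $|g_1|^2/d\to1$. Given $(g_1,\xi_J)$, the variable $\theta\cdot g_1$ is therefore asymptotically $\mathcal N(b\,\xi_J\cdot g_1,1-b^2)$. The conditional mean of $\Lambda_l$ is
$$
b^2\,\mathbb E'\big[\xi'h(\xi'\cdot\Pi g_1)\big]+o(1)=Z_1^{(1)}/(\eta n)+o(1),
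$$
which completes the induction. ∎

### A.2. Proof of Proposition 2

Restrict $B$ and $\xi$ to the support of $v$, which we may assume has size $r$. Each signed basis vector has probability $1/(2n)$ for the restricted $\xi$ and $(1-1/n)^{r-1}/(2n)$ for the restricted $B$. Take a maximal coupling, and let $\mathcal D$ be the event of disagreement.

The restricted $\xi$ equals a given signed basis vector on $\mathcal D$ with probability at most $r/(2n^2)$. Thus
$$
\mathbb E[(v\cdot\xi)^2\mathbf 1_{\mathcal D}]\le r|v|^2/n^2.
$$
On $\mathcal D$, the number $K$ of nonzero coordinates of the restricted $B$ is either zero or at least two. Its signs are independent and symmetric, so
$$
\mathbb E[(v\cdot B)^2\mathbf 1_{\mathcal D}]\le\mathbb E[(v\cdot B)^2\mathbf 1_{K\ge2}]=\sum_jv_j^2\,\mathbb P(B_j\ne0,K\ge2)\le r|v|^2/n^2 .
$$
The inequality $(s-t)^2\le2s^2+2t^2$ finishes the proof. ∎

### A.3. Proof of Theorem 1

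Throughout, $n$ is sufficiently large. We first compare the true matching with the matching predicted by $B$.

**Lemma 2.** *Fix $k\ge1$ and drop this index. For $\alpha\in[0,1]$, set*
$$
\varepsilon=\|Z-\alpha B\|,\qquad \bar\vartheta=\psi(\xi'-\alpha B'),\qquad \zeta=\vartheta-\bar\vartheta .
$$
*With $(\xi',G')$ fixed, let $S$ and $S^*$ have the law of $\bar\vartheta\cdot\xi$ and be nondecreasing functions of $\vartheta\cdot Z$ and $\bar\vartheta\cdot Z$, respectively. Then*
$$
\|\zeta\|\le C\varepsilon,\qquad n\mathbb E(T-S)^2\le|\zeta|^2 . \tag{9}
$$
*If $\alpha>0$, then*
$$
\|R-\bar\vartheta\cdot B\|_*\le C(\varepsilon/\alpha+n^{-1/2})\quad\text{for }R\in\{T,S,S^*\}. \tag{10}
$$

*Proof.* Differentiation gives
$$
\|D\psi(u)\|_{\rm op}\le a/\sqrt{2\tau^2+|u|^2}, \tag{11}
$$
which proves the first bound. The pair $(T,S)$ is optimally coupled, so $\mathbb E(T-S)^2\le\mathbb E(\zeta\cdot\xi)^2=|\zeta|^2/n$.

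Let $H=\vartheta\cdot Z/\alpha$ and $H_0=\bar\vartheta\cdot B$. With $(\xi',G')$ fixed, the pair $(S,H)$ is optimally coupled. Two triangle inequalities give
$$
\big(\mathbb E(S-H_0)^2\big)^{1/2}\le W_2(S,H_0)+2\big(\mathbb E(H-H_0)^2\big)^{1/2}.
$$
By (5), $\|H-H_0\|_*\le\varepsilon/\alpha+\|\zeta\|$. The vector $\bar\vartheta$ has norm at most $1$ and at most $1+|B'|^2$ nonzero coordinates. Proposition 2 therefore yields
$$
n\,\mathbb E'W_2^2(\bar\vartheta\cdot\xi,\bar\vartheta\cdot B)\le8/n. \tag{12}
$$
This proves (10) for $S$. For $S^*$, use $H=\bar\vartheta\cdot Z/\alpha$. For $T$, use (9). ∎

**Selection of the modes.** Estimate (10) does not apply at $k=1$, where $\alpha_1=0$. At that step we show that the ranking is determined by a single coordinate.

**Lemma 3.** *There is $\gamma_0\in(0,1/2]$ such that*
$$
\|Z_1\|\le n^{-\gamma_0},\qquad \|T_1-b\,\xi'\cdot B\|_*\le n^{-\gamma_0}.
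$$

*Proof.* Set
$$
\beta_1=\frac{1-b}{1+b}<\beta_2=\frac{1-b^2}{1+b^2}.
$$
Write $h(t)=h_+(t)-h_+(-t)$, where $h_+(t)=\mathbb P(bt+\sqrt{1-b^2}\,\Gamma>q)$.

The quantity $\mathbb Eh_+(G_1)^2$ is the probability that two standard normals of correlation $b^2$ both exceed $q$. The tail bound for their sum shows that it is at most $\exp(-q^2/(1+b^2))$. Since $q^2=(2+o(1))\log n$, the moment $m_2=\mathbb Eh(G_1)^2$ satisfies
$$
\|Z_1\|^2\le nm_2\le n^{-\beta_2+o(1)}. \tag{13}
$$
Differentiating $h_+$ also gives
$$
s:=\min_{|t-q|\le1}h'(t)\ge n^{-\beta_1-o(1)}. \tag{14}
$$

Put $G_*=\xi'\cdot G$. With $(\xi',G')$ fixed, $\vartheta_1\cdot Z_1$ is a positive multiple of $h(G_*)-\Xi$, where
$$
\Xi=\eta b^2\sum_{j=1}^nh(G_j)h(G_j').
$$
The summands are independent and centered, so $\mathbb E\mathbb E'\Xi^2\le nm_2^2$. Let $\delta_0=n^{-(\beta_2-\beta_1)/2}$ and
$$
\mathcal B=\big\{\big||G_*|-q\big|\le\delta_0\big\}\cup\{|\Xi|\ge s\delta_0\}.
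$$
The normal density is $n^{-1+o(1)}$ on $[q-1,q+1]$. By Chebyshev's inequality, (13) and (14),
$$
n\,\mathbb P(\mathcal B)\le n^{o(1)}\delta_0+\frac{(nm_2)^2}{s^2\delta_0^2}\le n^{o(1)}\delta_0 .
$$
Outside $\mathcal B$, the event $\mathcal F=\{h(G_*)-\Xi>h(q)\}$ coincides with $\{G_*>q\}$.

Take $S$ from Lemma 2 with $\alpha=0$. It takes each of the values $\pm b$ with conditional probability $1/(2n)$ and is otherwise zero. Given $(\xi',G')$, the events $\{S=b\}$ and $\mathcal F$ are nested, and $\{S=b\}$ has the same probability as $\{G_*>q\}$. Consequently,
$$
\mathbb P\big(\{S=b\}\,\triangle\,\{G_*>q\}\big)\le2\,\mathbb P\big(\mathcal F\,\triangle\,\{G_*>q\}\big)\le2\,\mathbb P(\mathcal B).
$$
The lower tail is identical. As $\chi(G_*)=\xi'\cdot B$, we obtain $\|S-b\,\xi'\cdot B\|_*^2\le n^{o(1)}\delta_0$. Finally, (9) gives $\|T_1-S\|_*\le C\|Z_1\|$. ∎

**Growth of the amplitude.** Put $\varepsilon_k=\|Z_k-\alpha_kB\|$ and $c_k=\|\vartheta_k\|^2$. Outside an event of probability $1/n$, we have $|\xi'-\alpha B'|^2=1+\alpha^2|B'|^2$. Poisson approximation thus gives
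$$
\big|\,\|\psi(\xi'-\alpha B')\|^2-c(\alpha)\big|\le2/n. \tag{15}
$$
Use Lemma 3 for $k=1$. Use (10) for $k\ge2$, where $\alpha_k\ge\eta b^2$. Together with (9) and (15), these show that for every $k\ge1$,
$$
\|T_k-\vartheta_k\cdot B\|_*+|c_k-c(\alpha_k)|\le C(\varepsilon_k+n^{-\gamma_0}). \tag{16}
$$
By (5), recursion (2) can be written as
$$
Z_{k+1}=(1-\eta c_k)Z_k+\eta c_kB+\eta n\mathbb E'\big[\vartheta_k(T_k-\vartheta_k\cdot B)\big].
$$
Subtracting $\alpha_{k+1}B$ gives $\varepsilon_{k+1}\le C(\varepsilon_k+n^{-\gamma_0})$. Hence $\varepsilon_k\le C_1^kn^{-\gamma_0}$ for a constant $C_1\ge2$.

Choose $k_0=\lfloor\gamma_0\log n/(2\log C_1)\rfloor$. Since $1-\alpha_k$ decays geometrically, there is $\gamma_1\in(0,1/4]$ such that
$$
\max_{k\le k_0}\varepsilon_k+(1-\alpha_{k_0})\le\delta^2,\qquad\text{where }\delta=n^{-\gamma_1}. \tag{17}
$$
In particular, $\|Z_{k_0}-B\|\le\delta^2$ and $n^{-1/2}\le\delta^2$.

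**The plateau.**

**Lemma 4.** *We have $\|Z_k-B\|\le\delta$ for $k_0\le k\le k_0+\delta^{-1/10}$.*

*Proof.* Suppose that the bound holds at steps $k_0,\dots,k$, and that $K=k+1-k_0\le\delta^{-1/10}$. We prove it at step $k+1$.

The symbols $\lesssim$ and $\tilde O$ hide a constant times a fixed power of $\log n$, uniformly over these steps. Vector remainders are measured in $\|\cdot\|$. We drop the step index and mark the next step by $+$. We use Lemma 2 with $\alpha=1$. Thus $\bar\vartheta=\psi(\xi'-B')$ and $\bar c=\|\bar\vartheta\|^2$ do not depend on the step, and
$$
\|\zeta\|\lesssim\delta,\qquad \|R-\bar\vartheta\cdot B\|_*\lesssim\delta\quad\text{for }R\in\{T,S,S^*\}. \tag{18}
$$

*Step 1: mismatches are rare.* Let $R$ be $S-\bar\vartheta\cdot B$ or $S-S^*$. It is an integer multiple of $a/\sqrt{2\tau^2+|\xi'-B'|^2}$. When $|B|^2$ and $|B'|^2$ are at most $\log n$, this implies
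$$
(1+|B|)|R|\le C(\log n)R^2.
$$
The complementary event has probability at most $2/\lfloor\log n\rfloor!$, which decays faster than every power of $n$. Also, $(1+|B|)|R|\le4n$ always. By (18),
$$
n\,\mathbb E\mathbb E'\big[(1+|B|)|R|\big]\lesssim\delta^2. \tag{19}
$$

*Step 2: freezing the directions.* Define $w$ by
$$
Z^+=(1-\eta\bar c)Z+\eta n\mathbb E'[\bar\vartheta S]+\eta w. \tag{20}
$$
Let $D=T-S$, $w_0=n\mathbb E'[\bar\vartheta D]$ and $\lambda=\langle\zeta,\bar\vartheta\rangle$. Then $\|\vartheta\|^2=\bar c+2\lambda+\tilde O(\delta^2)$. By (5) and (18),
$$
n\mathbb E'[\vartheta T]=n\mathbb E'[\bar\vartheta S]+w_0+\lambda B+\tilde O(\delta^2),
$$
$$
\|\vartheta\|^2Z=\bar cZ+2\lambda B+\tilde O(\delta^2).
$$
Substituting into (2) gives $w=w_0-\lambda B+\tilde O(\delta^2)$.

The laws of $T$ and $S$ give $\|T\|_*^2=\|\vartheta\|^2$ and $\|S\|_*^2=\bar c$. Therefore
$$
\langle w_0,B\rangle=\langle D,\bar\vartheta\cdot B\rangle_*=\langle D,S\rangle_*+\tilde O(\delta^2)
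=\tfrac12\big(\|T\|_*^2-\|S\|_*^2\big)+\tilde O(\delta^2)=\lambda+\tilde O(\delta^2).
$$
Since $\|B\|=1$, the vector $w$ equals the projection of $w_0$ orthogonal to $B$, up to $\tilde O(\delta^2)$. Hence
$$
\|w\|\le\|w_0\|+\tilde O(\delta^2). \tag{21}
$$

*Step 3: the feedback is of higher order.* Start from $U=Z_{k_0}-B$ and $V=0$ at step $k_0$, and set
$$
U^+=(1-\eta\bar c)U+\eta w,\qquad
V^+=(1-\eta\bar c)V+\eta n\mathbb E'\big[\bar\vartheta(S-\bar\vartheta\cdot B)\big].
$$
These vectors are equivariant, and $Z-B=U+V$ by (20). By (19),
$$
\mathbb E|V^+|\le(1-\eta\bar c)\mathbb E|V|+\tilde O(\delta^2).
$$
Since $\bar c\to c(1)>0$ by (15), we get $\mathbb E|V|\lesssim\delta^2$ at every step under consideration.

Define the exceptional set of directions
$$
\mathcal A=\{|Z'-B'|>\delta^{1/2}\}\cup\{|V'|>\delta\}\cup\{\xi'=B'\}.
$$
It is invariant under signed permutations. Markov's inequality and $\mathbb P(\xi'=B')\le1/n$ give $\mathbb P(\mathcal A)\lesssim\delta$. Applying (5) to $\bar\vartheta\mathbf 1_{\mathcal A}$, we find that for any $R$,
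$$
\|n\mathbb E'[\bar\vartheta R\mathbf 1_{\mathcal A}]\|\lesssim\delta^{1/2}\|R\|_* . \tag{22}
$$

Outside $\mathcal A$, the vector $\xi'-B'$ is a nonzero integer vector. The segment joining it to $\xi'-Z'$ therefore stays at distance at least $1-\delta^{1/2}$ from the origin. By (11),
$$
|\zeta|\le b_n|Z'-B'|\quad\text{outside }\mathcal A,\qquad b_n=\frac b{1-\delta^{1/2}}. \tag{23}
$$
Also, $\|V\mathbf 1_{|V|\le\delta}\|^2\le\delta\,\mathbb E|V|\lesssim\delta^3$. Equations (9) and (23) now give
$$
\|D\mathbf 1_{\mathcal A^c}\|_*\le b_n\|U\|+\tilde O(\delta^{3/2}).
$$
Combining this with (5), (21) and (22), we obtain
$$
\|w\|\le b_n\sqrt{\bar c}\,\|U\|+\tilde O(\delta^{3/2}),
$$
and hence
$$
\|U^+\|\le\big(1-\eta(\bar c-b_n\sqrt{\bar c})\big)\|U\|+\tilde O(\delta^{3/2}).
$$
As $n\to\infty$,
$$
\bar c-b_n\sqrt{\bar c}\longrightarrow c(1)-\sqrt{c(0)c(1)}>0,
$$
because $\tau>0$ makes $c$ strictly increasing on $[0,1]$. The recursion for $\|U\|$ is thus a uniform contraction, started at a value at most $\delta^2$. We conclude that
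$$
\|U\|\lesssim\delta^{3/2},\qquad\|w\|\lesssim\delta^{3/2}. \tag{24}
$$

*Step 4: approximate descent.* Consider the loss with frozen directions,
$$
\mathcal L=\big(n\mathbb E'W_2^2(\bar\vartheta\cdot Z,\bar\vartheta\cdot\xi)\big)^{1/2}=\|S^*-\bar\vartheta\cdot Z\|_* .
$$
By (12) and (17), $\mathcal L\le4\delta^2$ at step $k_0$.

Let $\tilde S$ equal $S^*$ on $\mathcal A$ and $S$ elsewhere, and put $R=\tilde S-\bar\vartheta\cdot Z$. Given $(\xi',G')$, the variables $S$ and $S^*$ have the same law, and $S$ has the larger correlation with $\vartheta\cdot Z$. Since $\bar\vartheta=\vartheta-\zeta$,
$$
\|R\|_*^2-\mathcal L^2=2\langle S^*-\tilde S,\bar\vartheta\cdot Z\rangle_*\le2\langle\tilde S-S^*,\zeta\cdot Z\rangle_* .
$$
Split $Z=B+(Z-B)$ on the right. By (5) and (18), the contribution of $Z-B$ is $\tilde O(\delta^3)$. The difference $\tilde S-S^*$ vanishes on $\mathcal A$, and $|\zeta|\lesssim\delta^{1/2}$ outside $\mathcal A$. By (19), the contribution of $B$ is $\tilde O(\delta^{5/2})$. Thus
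$$
\|R\|_*\le\mathcal L+\tilde O(\delta^{5/4}). \tag{25}
$$

Set $v=n\mathbb E'[\bar\vartheta R]$, so that $\|v\|\le\|R\|_*$. Equations (20), (22) and (24) give
$$
Z^+=Z+\eta v+\tilde O(\delta^{3/2}).
$$
By (5) and $\eta\bar c\le1$,
$$
\|R-\eta\,\bar\vartheta\cdot v\|_*^2=\|R\|_*^2-\eta(2-\eta\bar c)\|v\|^2\le\|R\|_*^2 .
$$
The variable $\tilde S$ is an admissible matching in the definition of $\mathcal L^+$. Using (25), we obtain
$$
\mathcal L^+\le\mathcal L+\tilde O(\delta^{5/4}),\qquad
\|Z^+-Z\|\le\mathcal L+\tilde O(\delta^{5/4}).
$$
Summing the first inequality and then the second gives
$$
\|Z_{k+1}-B\|\lesssim K^2\delta^{5/4}\le\delta^{21/20}.
$$
For large $n$, the hidden logarithmic factor is smaller than $\delta^{-1/20}$. This closes the induction. ∎

**End of the proof.** Take $\gamma=\gamma_1/10$. By (17) and Lemma 4, $\varepsilon_k\le2\delta$ for all $k\le n^\gamma$. Proposition 1 then gives (3).

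For $k\ge1$, equations (5) and (16) give
$$
\|T_k-\vartheta_k\cdot Z_k\|_*^2=c(\alpha_k)(1-\alpha_k)^2+O(\delta+n^{-\gamma_0}).
$$
After decreasing $\gamma$ if necessary, Proposition 1 gives (4). For $k=0$, (4) follows from $c(0)=b^2$. ∎

### A.4. Proofs of Corollary 1 and Proposition 3

**Corollary 1.** By Proposition 1 and the law of large numbers, $\Pi\sharp\mu_k$ and $\Pi\sharp\nu$ converge in $W_2$, in probability, to the laws of $Z_k$ and $\xi$.

For (i), $Z_k$ has a density, so the fraction of particles of type $m$ converges to the corresponding probability for $Z_k$. When $k\ge C\log n$, Theorem 1 gives $\mathbb P(|Z_k-B|>1/3)=O(n^{-\gamma})$. Distinct sums of orthogonal modes are at least $1$ apart. The claim follows from the Poisson approximation of $|B|^2$.

For (ii), every coupling satisfies $\mathbb E[B\cdot\xi]\le\mathbb P(B\ne0)$. Equality holds if $\xi$ is chosen uniformly among the modes present in $B$, and uniformly among all modes when $B=0$. By symmetry, this $\xi$ has the required law. Hence
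$$
W_2^2(\alpha B,\xi)=1+\alpha^2-2\alpha\big(1-(1-1/n)^n\big).
$$
It remains to use $W_2(Z_k,\alpha_kB)=O(n^{-\gamma/2})$. ∎

**Proposition 3.** For (i), every displacement lies in the span of the $kL$ sampled directions. Let $P$ be the orthogonal projection onto this span and set $\epsilon=\|\Pi P\|_{\rm op}$. Rotation invariance gives $\mathbb E\epsilon^2\le\mathbb E\operatorname{tr}(\Pi P)\le nkL/d$.

For (ii), test each one-dimensional distance against the 1-Lipschitz function $t\mapsto|t|$. With $\theta$ uniform,
$$
\mathrm{SW}_2(\mu_k,\nu)\ge\mathbb E|\theta\cdot\mathbf e_1|\ \frac1N\sum_{i=1}^N\big(|y_i|-|x_i^k|\big).
$$
By Proposition 1, $\sqrt d$ times the right side converges in probability to
$$
\sqrt{2/\pi}\,\Big(\sqrt{\tau^2+1}-\mathbb E\sqrt{\tau^2+|Z_k|^2}\Big).
$$
Since $\alpha_k\le1$, the last expectation is at most $\mathbb E\sqrt{\tau^2+|B|^2}+\varepsilon_k$. As $n\to\infty$, this bound tends to $\mathbb E\sqrt{\tau^2+M}$, uniformly in $k\le n^\gamma$. By strict concavity, that limit is smaller than $\sqrt{\tau^2+1}$. On the other hand,
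$$
d\,\mathrm{SW}_2^2(\mu_0,\nu)\le\frac1N\sum_{i=1}^N|x_i^0-y_i|^2\longrightarrow1+2\tau^2 .
$$
Comparing the two bounds proves (ii). ∎

## B. Related Works

**Flows with uniform directions.** Bonnotte (2013) studied the SW flow, and Cozzi & Santambrogio (2025) proved its convergence for an isotropic Gaussian target. Li & Moosmüller (2023) proved convergence of stochastic slice matching under an assumption that excludes other critical points. Thurin et al. (2026) obtained rates for a Gaussian source and an isotropic Gaussian target. Critical points other than the target are constructed by Vauthier et al. (2025), and smooth stable ones in arXiv:2612.44910. Theorem 1 concerns moving, data-dependent directions, and it identifies the spurious state reached from a standard random initialization.

Two ingredients of our proof have counterparts in this literature. The quadratic identity in Step 4 is the usual descent lemma for sliced losses (Li & Moosmüller, 2023; Vauthier et al., 2025). The use of monotonicity to preserve absolute continuity in Lemma 1 also appears in arXiv:2612.44910.

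**Informative directions.** Tran et al. (2024) argue that, for data on a low-dimensional subspace, uniform slicing with a rescaled learning rate can compete with adaptive methods, including RPSW. Theorem 1 and Proposition 3(i) exhibit a regime, $L=o(d)$ with a bounded number of steps, in which no rescaling suffices.

**Approximate independence and spurious mixtures.** Proposition 2 is a Wasserstein form of the classical fact that a few coordinates of a multinomial vector are nearly independent (Diaconis & Freedman, 1987). Spurious combinations of training patterns are known in Hopfield networks (Amit et al., 1985) and as mode interpolation in diffusion models (Aithal et al., 2024). Here they arise from sorting along sparse directions, and the number of combined modes has an explicit law.
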